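# Where Can a Polynomial Be Learned? The Learnable Space of Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of the Predictive Normalized Maximum Likelihood (pNML) learner indicates, for each test sample, whether a linear regression can be trusted. We ask which test inputs have small regret when a polynomial in $d$ variables is fitted to $N$ random inputs, and the number of coefficients $M$ is a fixed fraction of $N$. For every dimension and every input density with a finite logarithmic moment, the answer is a deterministic set. The regret is bounded in probability on this set and diverges on the rest of the input distribution. The regret divided by the degree converges to the solution of an obstacle problem for the complex Monge–Ampère operator, and this solution determines the set. For scalar standard Gaussian inputs, the learnable space is $|t|<\sqrt{2\log(N/M)}$.

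## I. Introduction

Fitting a polynomial by least squares is among the oldest uses of linear regression. Its failure near the edge of the data at high degree is well known. This paper locates the failure exactly, using the learnability measure of universal learning.

In universal learning of individual data [2], a learner assigns a probability to the test label and competes, under log-loss, with a genie. The genie fits the model to the training samples and the labeled test sample together. The min-max learner is the pNML, and its regret $\Gamma$ is the logarithm of its normalization factor $K$.

Bibas, Fogel and Feder [1] evaluated the pNML for linear regression with Gaussian noise of variance $\sigma^2$. It is a Gaussian centered at the least squares prediction, with standard deviation $\sigma K$, where
$$K=1+x^T(X_NX_N^T)^{-1}x,\qquad \Gamma=\log K. \tag{1}$$
Here $x$ is the test feature vector and the columns of $X_N$ are the training feature vectors.

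They described the resulting "learnable space" through the eigenvectors of the empirical correlation matrix. They also plotted the regret of polynomials fitted to a few random points in $[-1,1]$, and found it small near the samples and large away from them.

What becomes of this picture when the degree and the sample grow together? The samples fill their support, so every typical test input is near the data. The eigenvectors are random, and the empirical correlation matrix cannot be replaced by its mean. It is not clear that a learnable space exists in the limit.

This paper makes two contributions. First, it evaluates the limiting regret in any number of variables and for an arbitrary input density with a finite logarithmic moment. Second, it proves a zero–one law: there is a deterministic set of inputs on which the regret stays bounded, and off which it diverges. Apart from countably many ratios $M/N$, the divergence is linear in the degree.

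Section II reviews related work. Section III defines the problem and states the result. Section IV evaluates the limit, Section V bounds the influence of single samples, and Section VI derives the learnable space. Examples and conclusions are in Sections VII and VIII.

## II. Related Works

**The pNML Regret.** Formula (1) and its regularized version are from [1], and the minimum norm case is treated in [3]. These results concern a given finite training set.

**Least Squares at Random Points.** Up to normalization, $K-1$ is the reciprocal of the empirical Christoffel function [4]. The usual analysis takes $N$ so large that the empirical correlation matrix is close to its mean. For scalar uniform inputs this uses $N$ of order $M^2$, up to logarithms [5]. With optimized sampling and weights it uses $N$ of order $M\log M$ [6]. Smaller samples suffice when the points are designed jointly [7]. We consider unweighted independent samples with $N/M$ bounded.

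**Polynomials on Discrete Sets.** The closest results are for one variable. Rakhmanov [8] showed that discrete orthogonal polynomials are governed by an equilibrium measure constrained to lie below the distribution of the nodes. This was extended in [9], [10]. For equally spaced nodes, polynomials bounded on the nodes remain bounded in $|t|<\sqrt{1-(M/N)^2}$ [11]. Fine asymptotics for regularly spaced nodes are in [12].

For $d=1$, our obstacle problem is Rakhmanov's, and the exponential-scale description should be credited to that work. Random nodes have clusters and gaps, so the finer results for regular nodes do not apply. To our knowledge, the bounded regret proved here is new for $d=1$, and the whole theorem is new for $d\ge2$.

**Pluripotential Theory.** In several variables, asymptotics are known for extremal determinants, Fekete points and Christoffel functions of continuous measures [13], [14]. Recent pointwise limits for continuous measures are in [15]. There the points range over a continuum, so the constraint imposed by a finite sample is absent. We use [13] and the variational theory of [16] as tools.

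## III. Polynomial Regression: Formal Problem Definition

Fix $d\ge1$ and write $\ell(z)=\log(1+|z|^2)$. Let $P$ be a probability measure on $\mathbb R^d$ with a density $p$ and with $\int\ell\,dP<\infty$. The training inputs $t_1,\dots,t_N$ are independent with law $P$. The labels are arbitrary, since (1) does not depend on them.

The feature vector $x(t)$ lists the $M=\binom{k+d}{d}$ monomials of total degree at most $k$. All limits are taken as
$$k\to\infty,\qquad M/N\to\alpha\in(0,1).$$
Almost surely, any $M$ of the feature vectors are linearly independent.

We extend (1) to $z\in\mathbb C^d$ by
$$K(z)=1+x(z)^*(X_NX_N^T)^{-1}x(z)=1+\sup_{\deg f\le k}\frac{|f(z)|^2}{\sum_i|f(t_i)|^2}. \tag{2}$$
The regret $\Gamma=\log K$ decreases when samples are added.

The quantity $h(t)=1-1/K(t)$ is the *leverage* of $t$ among the $N+1$ points $t_1,\dots,t_N,t$. That is, it is the corresponding diagonal entry of the projection onto the vectors of polynomial values. The leverages of any finite set sum to the rank of this projection. By exchangeability, $\bar h_N(t)=\mathbb E h(t)$ therefore satisfies
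$$\int\bar h_N\,dP=\frac{M}{N+1}. \tag{3}$$

Let $\mathcal L$ be the class of plurisubharmonic functions $v$ on $\mathbb C^d$ with $v-\ell$ bounded above. Since $K$ is a sum of squared moduli of polynomials of degree at most $k$, we have $\Gamma/k\in\mathcal L$.

For locally bounded $v\in\mathcal L$, let $\mathrm{MA}(v)=(dd^cv)^d$ be its Monge–Ampère measure, normalized so that $\mathrm{MA}(\ell)$ has mass one. For $d=1$ this is $\Delta v/(4\pi)$. The obstacle problem asks for $u\in\mathcal L$ and $\rho:\mathbb R^d\to[0,1]$ with
$$u\ge0,\qquad \alpha\,\mathrm{MA}(u)=\rho P,\qquad \int\rho\,dP=\alpha,\qquad (1-\rho)u=0\quad P\text{-a.e.} \tag{4}$$

**Theorem 1.** *Problem (4) has exactly one solution. Define the learnable space, up to $P$-null sets, by $\mathcal S_\alpha=\{\rho<1\}$.*

*(a) $\Gamma/k\to u$ in $L^1_{\rm loc}(\mathbb R^d)$, in probability.*

*(b) $\mathbb E[1/K(\cdot)]\to1-\rho$ in $L^1(P)$.*

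*(c) For an independent test input $t\sim P$,*
$$\lim_{T\to\infty}\limsup_{k\to\infty}\Pr\big(t\in\mathcal S_\alpha,\ \Gamma(t)>T\big)=0,$$
*while $\Pr(t\notin\mathcal S_\alpha,\ \Gamma(t)\le T)\to0$ for every $T$.*

*(d) The sets $\mathcal S_\alpha$ decrease with $\alpha$, and $P(\mathcal S_\alpha)\ge1-\alpha$. For all but countably many $\alpha$, we have $u>0$ $P$-a.e. outside $\mathcal S_\alpha$.*

Under independent label noise, $\sigma^2(K-1)$ is the variance of the least squares prediction. For the non-exceptional $\alpha$, this variance is thus bounded in probability on $\mathcal S_\alpha$ and exponential in $k$ outside it.

## IV. Regret Evaluation

### A. Tools

Let $\mathcal L_0$ consist of those $\psi\in\mathcal L$ for which $\psi-\ell$ extends continuously to complex projective space. The Monge–Ampère energy is
$$\mathcal E(\psi)=\int_0^1\!\!\int(\psi-\ell)\,d\mathrm{MA}\big(s\psi+(1-s)\ell\big)\,ds.$$
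For $v\in\mathcal L$, set $\mathcal E(v)=\inf\{\mathcal E(\psi):v\le\psi\in\mathcal L_0\}$. This functional is nondecreasing and upper semicontinuous. For a probability measure $\mu$ with $\int\ell\,d\mu<\infty$, set
$$\mathcal E^*(\mu)=\sup_{\psi\in\mathcal L_0}\Big[\mathcal E(\psi)-\int\psi\,d\mu\Big].$$
We use four published facts.

**(F1)** [17] Each $v\in\mathcal L$ is a decreasing limit of functions in $\mathcal L_0$, whose energies converge to $\mathcal E(v)$. The set $\mathcal V_B=\{v\in\mathcal L:0\le v\le B+\ell\}$ is compact in $L^1_{\rm loc}(\mathbb C^d)$. If $v_j\to v$ in $\mathcal V_B$, then $\limsup v_j\le v$ pointwise. If also $v\le\psi\in\mathcal L_0$, then $\sup(v_j-\psi)_+\to0$ (Hartogs' lemma).

**(F2)** [13] For $\psi\in\mathcal L_0$, let
$$\Lambda_k(\psi)=\frac1{kM}\log\sup_{z_1,\dots,z_M\in\mathbb C^d}\big|\det[x(z_1),\dots,x(z_M)]\big|^2e^{-k\sum_j\psi(z_j)}.$$
Then $\Lambda_k(\psi)-\Lambda_k(\psi')\to\mathcal E(\psi')-\mathcal E(\psi)$ for all $\psi,\psi'\in\mathcal L_0$.

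**(F3)** [16], [17] A locally bounded $v\in\mathcal L$ has finite energy if and only if $\mathrm{MA}(v)$ has mass one and integrates $|v-\ell|$. Such a $v$ is determined by $\mathrm{MA}(v)$ up to a constant. It satisfies $\mathrm{MA}(v)=\mu$ if and only if $\mathcal E(v)-\int v\,d\mu=\mathcal E^*(\mu)$.

**(F4)** [17] If $v\le v'$ are locally bounded and plurisubharmonic, then $\mathrm{MA}(v)\le\mathrm{MA}(v')$ on $\{v=v'\}$ (Demailly's inequality).

### B. Compactness

**Lemma 1.** *The functions $\bar h_N$ form a relatively compact family in $L^1(P)$. Moreover, for every $s\in\mathbb R^d$,*
$$\int|\bar h_N(t+s)-\bar h_N(t)|\,dP(t)\le\tfrac32\|p(\cdot+s)-p\|_1. \tag{5}$$

*Proof.* The polynomial space is translation invariant. Hence $\bar h'=\bar h_N(\cdot+s)$ is the mean leverage for the density $p'=p(\cdot+s)$.

Let $p_0=\min(p,p')$, which has mass $1-\tau$ with $\tau=\frac12\|p'-p\|_1$. Keep each training point with probability $p_0/p$, and let $\bar h^0$ be the mean leverage with respect to the kept points. Then $\bar h^0\ge\bar h_N$.

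Exchangeability of $N+1$ thinned points gives $\int\bar h^0p_0\le M/(N+1)$. By (3), $\int\bar h_Np_0\ge M/(N+1)-\tau$. Thus $\int|\bar h^0-\bar h_N|p_0\le\tau$.

Thinning $p'$ to $p_0$ gives the same $\bar h^0$, so the same bound holds for $\bar h'$. Therefore $\int|\bar h'-\bar h_N|p\le3\tau$, which is (5). The functions $\bar h_Np$ are dominated by $p$ and are equicontinuous under translation in $L^1$. The Kolmogorov–Riesz theorem gives compactness. ∎

The next proof is a sample compression argument, in the sense of [18].

**Lemma 2.** *There is $B=B(P,\alpha)$ such that, for any sample size $n\ge 2M/(1+\alpha)$, we have $\Gamma/k\in\mathcal V_B$ with probability at least $1-e^{-n}$.*

*Proof.* Write $\|f\|^2=\sup_{\mathbb C^d}|f|^2e^{-k\ell}$. For a cube $Q$, a measurable $E\subset Q$ and a real polynomial $f$ of degree at most $k$, the Remez inequality [19] gives
$$\sup_Q|f|\le(4d|Q|/|E|)^k\sup_E|f|.$$
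The Bernstein–Walsh inequality gives $\|f\|\le C_Q^k\sup_Q|f|$. Since $P$ has a density, for each $\eta>0$ there is therefore $B_0$ such that
$$\|f\|^2>e^{B_0k}\quad\Longrightarrow\quad P(|f|\le1)\le\eta.$$

The real polynomials with $|f(t_i)|\le1$ for all $i$ form a bounded polytope, on which the norm is maximized at a vertex. A vertex interpolates signs at $M$ training points, and the other points are independent of these. So the probability that some vertex has $\|f\|^2>e^{B_0k}$ is at most $\binom nM2^M\eta^{n-M}$. This is at most $e^{-n}$ for small $\eta$.

Outside this event, splitting the coefficients of $f$ into real and imaginary parts in (2) gives $K\le1+4e^{k(B_0+\ell)}$. ∎

**Lemma 3.** *If $v_j\to v$ in $\mathcal V_B$, then $v_j\to v$ in $L^1_{\rm loc}(\mathbb R^d)$ and in $L^1(P)$.*

*Proof.* Fix $A>0$ and apply the cosine coordinatewise. The functions
$$y\mapsto\int_{[0,2\pi]^d}v_j\big(A\cos(\theta+iy)\big)\,d\theta$$
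are convex on $\mathbb R^d$. They converge in $L^1_{\rm loc}$ to the corresponding function for $v$, and hence pointwise.

At $y=0$ this gives $\int v_j\,d\omega\to\int v\,d\omega$, where $\omega$ is the product arcsine law on $[-A,A]^d$. Also $\int(v_j-v)_+\,d\omega\to0$ by (F1). Hence $v_j\to v$ in $L^1(\omega)$, which proves the first claim. Domination by $B+\ell$ gives the second. ∎

### C. A determinant inequality

Let $v_{-i}$ denote $\Gamma/k$ computed without the $i$th sample. Let $h_i$ be the leverage of $t_i$ among the $N$ training points, so that $1-h_i=e^{-kv_{-i}(t_i)}$. The following inequality connects these regrets to the energy.

**Lemma 4.** *For all $\psi,\psi'\in\mathcal L_0$,*
$$\frac1M\sum_i\big[v_{-i}(t_i)-h_i\psi(t_i)\big]\le\Lambda_k(\psi)-\Lambda_k(\psi')+\frac1M\sum_i\sup(v_{-i}-\psi')_++O\Big(\frac{\log k}{k}\Big),$$
*with an error term that does not depend on the sample.*

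*Proof.* Write $x_i=x(t_i)$ and $G=X_NX_N^T$. We bound $\det G$ from both sides.

By Cauchy–Binet, $a\mapsto\log\det\sum_ie^{a_i}x_ix_i^T$ is convex. Its gradient at zero is $(h_i)$. Taking $a_i=-k\psi(t_i)$ and using Cauchy–Binet again gives
$$\log\det G-k\sum_ih_i\psi(t_i)\le N\log2+kM\Lambda_k(\psi). \tag{6}$$

Next choose a set $J$ of $M$ samples maximizing $|\det X_J|$, and let $L_i$, $i\in J$, be its Lagrange polynomials. Maximality gives $|L_i(t_j)|\le1$ for all $j$.

For $j\notin J$, the vector $e_j-\sum_{i\in J}L_i(t_j)e_i$ is orthogonal to every vector of polynomial values. Its squared norm is at most $M+1$. Consequently
$$1-h_j\ge\frac1{M+1},\qquad 1-h_i\ge\frac{L_i(t_j)^2}{M+1}\quad(i\in J). \tag{7}$$
Applying (2) without sample $i$, we get
$$|L_i(z)|^2\le e^{kv_{-i}(z)}\sum_{j\ne i}L_i(t_j)^2\le N(M+1)\,e^{k[v_{-i}(z)-v_{-i}(t_i)]}.$$

Now $\det[x(z_1),\dots,x(z_M)]=\det X_J\cdot\det[L_i(z_j)]$, and $(\det X_J)^2\le\det G$. Hadamard's inequality yields
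$$kM\Lambda_k(\psi')\le\log\det G+k\sum_{i\in J}\big[\sup(v_{-i}-\psi')-v_{-i}(t_i)\big]+O(M\log N). \tag{8}$$
By (7), $kv_{-j}(t_j)\le\log(M+1)$ for $j\notin J$. Adding (6) and (8) proves the lemma. ∎

### D. The limit

Put $\Phi(v)=\mathcal E(v)-\alpha^{-1}\int v\,dP$. For every nonnegative $v\in\mathcal L$ and every probability measure $\mu\le P/\alpha$, (F1) gives
$$\Phi(v)\le\mathcal E(v)-\int v\,d\mu\le\mathcal E^*(\mu). \tag{9}$$
By (F3), both inequalities are equalities exactly when $v$ solves (4) with $\mathrm{MA}(v)=\mu$. Here we use that a solution of (4) has finite energy, because $-\ell\le v-\ell\le C$ and $\mathrm{MA}(v)\le P/\alpha$.

*Uniqueness.* Let $u,u'$ be solutions, with measures $\mu,\mu'$. Then
$$\Phi(u)=\mathcal E^*(\mu)\ge\Phi(u')=\mathcal E^*(\mu')\ge\Phi(u).$$
So (9) is tight for $(u,\mu')$, and $\mu=\mu'$. By (F3), $u-u'$ is constant. Both functions vanish a.e. on $\{\rho<1\}$, which has positive probability, so $u=u'$.

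*Existence and proof of (a), (b).* Metrize $\mathcal V_B$ by the norm of $L^1(g)$, where $g$ is the standard Gaussian measure on $\mathbb C^d$. For sample size $n$, let
$$a_n=\mathbb E\int\min(\Gamma/k,\,B+\ell)\,dg.$$
These numbers are uniformly bounded and nonincreasing in $n$. Each of the ranges $[N-\sqrt N,N]$ and $[N,N+\sqrt N]$ therefore contains an $n$ with $a_{n-1}-a_n=O(N^{-1/2})$. Since the regret is monotone in the sample, it suffices to treat these two sample sizes. We may thus assume that $a_{N-1}-a_N\to0$.

Let $\mathcal G$ be the event that every $v_{-i}$ lies in $\mathcal V_B$. By Lemma 2, $\Pr(\mathcal G^c)\le Ne^{1-N}$. Define
$$v_k=1_{\mathcal G}\,\Gamma/k,\qquad \delta_k=1_{\mathcal G}\,\frac1N\sum_i\|v_{-i}-v_k\|_{L^1(g)}.$$
Then $v_k\in\mathcal V_B$ and $\mathbb E\delta_k\le a_{N-1}-a_N\to0$.

Take any subsequence. By Lemma 1 and (F1), it has a further subsequence along which $\bar h_N\to\rho$ in $L^1(P)$ and $v_k$ converges in law to a random $v\in\mathcal V_B$. By (3) and monotonicity, also $\bar h_{N-1}\to\rho$, and $\mu=\rho P/\alpha$ is a probability measure. By Skorokhod's theorem we may couple the samples so that $v_k\to v$ and $\delta_k\to0$ almost surely. By Borel–Cantelli, $\mathcal G$ eventually holds.

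Fix $\psi\in\mathcal L_0$, and let $Y_k$ be $1_{\mathcal G}$ times the left side of Lemma 4. For any $\psi'\ge v$ in $\mathcal L_0$, the quantities $\sup(v_{-i}-\psi')_+$ are uniformly bounded on $\mathcal G$. Their average tends to zero, by Hartogs' lemma and $\delta_k\to0$. Applying (F2) and letting $\psi'$ decrease to $v$ gives
$$\limsup Y_k\le\mathcal E(v)-\mathcal E(\psi)\quad\text{almost surely}. \tag{10}$$

The variables $Y_k$ are uniformly integrable, since $|Y_k|\le CN^{-1}\sum_i(1+\ell(t_i))$. To estimate their mean, replace $1_{\mathcal G}$ in the term $v_{-i}(t_i)$ by $1\{v_{-i}\in\mathcal V_B\}$. This costs $o(1)$. As $t_i$ is independent of $v_{-i}$ and $v_{-i}\ge v_k$, we obtain
$$\mathbb EY_k\ge\frac NM\,\mathbb E\int v_k\,dP-\frac NM\int\bar h_{N-1}\psi\,dP-o(1).$$
Lemma 3, Fatou's lemma and (10) now give
$$\mathbb E\,\Phi(v)\ge\mathcal E(\psi)-\int\psi\,d\mu.$$

Taking the supremum over $\psi$ shows that (9) is tight almost surely. So $v$ solves (4), and by uniqueness it is a deterministic function $u$. All subsequences have the same limits $u$ and $\rho$. This proves (b), and with Lemma 3 it proves (a). ∎

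## V. Influence of a Single Sample

Part (b) shows that the regret on $\mathcal S_\alpha$ is bounded with positive probability. To reach probability one, we show that no single distant sample has much effect on a typical leverage.

Let $I_j(t)\in[0,1]$ be the increase of $h(t)$ when sample $j$ is deleted. By (3),
$$S(t):=\mathbb E\sum_jI_j(t)\quad\text{satisfies}\quad\int S\,dP=N\Big(\frac MN-\frac M{N+1}\Big)\le1. \tag{11}$$
Call two points *$R$-far* if their first coordinates differ by at least $R/k$. Define
$$W_R(t)=\mathbb E\max\{I_j(t):t_j\text{ is }R\text{-far from }t\},$$
where an empty maximum is zero.

**Lemma 5.** $\displaystyle\lim_{R\to\infty}\limsup_{k\to\infty}\int W_R\,dP=0.$

*Proof.* Treat the test input as one of $n=N+1$ exchangeable points, with first coordinates $y_1,\dots,y_n$. Fix $A>0$ and $R>4A$, and put $r=\lceil4Ak/R\rceil$. Call a point outer if $|y_i|>A$, and let $n_0$ be the number of outer points. Set $\delta=4dr/k+5n_0/n$.

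*Step 1: weighted projections are local.* For positive weights $w_i$, let $H^w$ be the orthogonal projection onto
$$V=\{(\sqrt{w_i}\,f(t_i))_{i\le n}:\deg f\le k\}.$$
We claim that, whatever the weights,
$$\sum_{i,j\ R\text{-far}}(H^w_{ij})^2\le\delta n. \tag{12}$$
We use a rank bound on a commutator, a familiar device for orthogonal polynomials (compare [20]).

For $0\le m\le r$, let $D$ be diagonal, with $D_i=0$ at outer points and $D_i=T_m(y_i/A)$ otherwise. Here $T_m$ is the Chebyshev polynomial. If $f$ has degree at most $k-r$ and vanishes at the outer points, then $D$ maps its value vector into $V$. These vectors have codimension at most $Mdr/k+n_0$ in $V$. Since $\|D\|\le1$,
$$\sum_{i,j}(H^w_{ij})^2(D_i-D_j)^2=2\|(I-H^w)DH^w\|_F^2\le2(Mdr/k+n_0). \tag{13}$$

Average over $m=|m_1-m_2|$, with $m_1,m_2$ independent and uniform on $\{1,\dots,r\}$. The average of $\cos m\phi$ is
$$\kappa(\phi)=\Big(\frac{\sin(r\phi/2)}{r\sin(\phi/2)}\Big)^2\ge0.$$
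For a far pair with $y_i=A\cos\theta$ and $y_j=A\cos\theta'$, both $|\sin((\theta\pm\theta')/2)|$ are at least $2/r$. So the average of $(D_i-D_j)^2$ is
$$1+\tfrac12\kappa(2\theta)+\tfrac12\kappa(2\theta')-\kappa(\theta-\theta')-\kappa(\theta+\theta')\ge\tfrac12.$$
The average is also at least $1/2$ when exactly one point is outer. Pairs of outer points contribute at most $n_0$ to (12). Thus (13) proves (12).

*Step 2: choosing the weights.* Let $H$ be the unweighted projection. Write $I-H=UU^T$, where $U$ has orthonormal columns and rows $b_i^T$. Almost surely every $b_j$ is nonzero; put $\hat b_j=b_j/|b_j|$. By Sherman–Morrison, deleting point $j$ raises the leverage of point $i\ne j$ by
$$\frac{H_{ij}^2}{1-H_{jj}}=(b_i^T\hat b_j)^2.$$

The denominator can be exponentially small, and the weights will compensate for it. Take $1/w_j=1+\varepsilon/|b_j|^2$ and $\Psi=\sum_j\hat b_j\hat b_j^T$. The orthogonal complement of $V$ is the range of $\mathrm{diag}(w)^{-1/2}U$, so
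$$(I-H^w)_{ij}=(w_iw_j)^{-1/2}\,b_i^T(I+\varepsilon\Psi)^{-1}b_j.$$
Hence $(H^w_{ij})^2\ge\varepsilon\,(b_i^T(I+\varepsilon\Psi)^{-1}\hat b_j)^2$ for $i\ne j$. Also, since $\sum_ib_ib_i^T=I$,
$$\sum_i\big|b_i-(I+\varepsilon\Psi)^{-1}b_i\big|^2\le\varepsilon\,\mathrm{tr}\,\Psi=\varepsilon n.$$
Combining these two bounds with (12), and taking $\varepsilon=\sqrt\delta$, gives
$$\frac1n\sum_i\ \max_{j\ R\text{-far from }i}(b_i^T\hat b_j)^2\le2\varepsilon+\frac{2\delta}{\varepsilon}=4\sqrt\delta.$$

By exchangeability and Jensen's inequality,
$$\limsup_k\int W_R\,dP\le4\sqrt{16dA/R+5\Pr(|y_1|>A)}.$$
Let $R\to\infty$, and then $A\to\infty$. ∎

We convert this into concentration with a variance inequality of the type introduced by Margulis [21].

**Lemma 6.** *Let $F$ be a function of independent variables $t_1,\dots,t_N$. Suppose $0\le F\le F+I_j\le1$ for every $j$, where $F+I_j$ does not depend on $t_j$. Then*
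$$(\operatorname{Var}F)^2\le8\,\mathbb E\Big[\sum_jI_j\Big]\,\mathbb E\Big[\max_jI_j\Big].$$

*Proof.* Let $c_j=\mathbb E[I_j\mid t_1,\dots,t_j]$. The $j$th increment of the Doob martingale of $F$ is $\mathbb E[c_j\mid t_1,\dots,t_{j-1}]-c_j$.

Fix $\eta>0$ and let $\tau$ be the first $j$ with $c_j>\eta$. Then
$$\eta\Pr(\tau\le N)\le\sum_j\mathbb E[1_{\tau=j}\,c_j]=\sum_j\mathbb E[1_{\tau=j}\,I_j]\le\mathbb E\max_jI_j.$$
The increments up to time $\tau\wedge N$ contribute at most
$$\mathbb E\sum_{j\le\tau\wedge N}c_j^2\le\eta\,\mathbb E\sum_jI_j+\Pr(\tau\le N)$$
to the variance. The later increments contribute at most $\Pr(\tau\le N)$. Optimizing over $\eta$ completes the proof. ∎

## VI. Learnable Space

We first show that, with high probability, some input within distance $O(1/k)$ of the test input has bounded regret. We then show that the regret changes by a bounded amount over that distance.

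*Proof of (c).* Outside $\mathcal S_\alpha$, part (b) gives $e^{-\Gamma(t)}\to0$ in mean. This is the second assertion.

For the first, fix $\theta>0$ and an integer $m$. By Lemma 5, choose $R$ such that $\int W_R\,dP\le1/m$ for large $k$. Put $s_j=2jRe_1/k$ and
$$F(t)=\frac1m\sum_{j=1}^mh(t+s_j).$$
By (5) and (b), $\mathbb EF\to\rho$ in $L^1(P)$.

Each training point is $R$-far from all but at most one of the points $t+s_j$. Lemma 6 therefore gives
$$(\operatorname{Var}F(t))^2\le8\Big(\frac1m\sum_jS(t+s_j)\Big)\Big(\frac1m+\frac1m\sum_jW_R(t+s_j)\Big).$$
Let $\Omega_k=\{t:p(t)\le2p(t+s_j)\text{ for all }j\le m\}$. Continuity of translation in $L^1$ gives $P(\Omega_k)\to1$. By (11) and Cauchy–Schwarz,
$$\int_{\Omega_k}\operatorname{Var}F\,dP\le\sqrt{48/m}.$$
Chebyshev's inequality now yields
$$\limsup_k\Pr\big(\rho(t)\le1-\theta,\ F(t)>1-\theta/2\big)\le\frac{C}{\theta^2\sqrt m}. \tag{14}$$

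When $F(t)\le1-\theta/2$, some $j$ has $K(t+s_j)\le2/\theta$. In that case
$$\Gamma(t)\le\log(2/\theta)+\max_{j\le m}|\Gamma(t+s_j)-\Gamma(t)|. \tag{15}$$

On a line parallel to $e_1$, the function $K$ is a positive polynomial of degree at most $2k$. Write its zeros as $\xi_l\pm i\zeta_l$ with $\zeta_l>0$. Along the line, $\Gamma'$ is the Hilbert transform of
$$y\mapsto\sum_l\frac{2\zeta_l}{(y-\xi_l)^2+\zeta_l^2},$$
whose integral is at most $2\pi k$. Thus $\Gamma(\cdot+s_j)-\Gamma$ is the Hilbert transform of a function with $L^1$ norm at most $2\pi k|s_j|\le4\pi mR$.

By Kolmogorov's weak $(1,1)$ inequality, the maximum in (15) exceeds $T$ on a subset of each line of length at most $Cm^2R/T$. Within any fixed cube, the volume of this exceptional set tends to zero as $T\to\infty$, uniformly in $k$ and in the sample. Since $P$ has a density, so does its probability.

Together with (14) and (15), this gives
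$$\lim_{T\to\infty}\limsup_k\Pr\big(t\in\mathcal S_\alpha,\ \Gamma(t)>T\big)\le P(1-\theta<\rho<1)+\frac{C}{\theta^2\sqrt m}.$$
Let $m\to\infty$, and then $\theta\to0$. ∎

*Proof of (d).* We have $P(\mathcal S_\alpha)\ge\int(1-\rho)\,dP=1-\alpha$.

Let $\beta<\alpha$. Since adding samples lowers the regret, $\rho_\beta\le\rho_\alpha$ and $u_\beta\le u_\alpha$. In particular $\mathcal S_\alpha\subset\mathcal S_\beta$.

On $\{u_\alpha=0\}$ the functions $u_\beta$ and $u_\alpha$ coincide. By (F4), $\rho_\beta/\beta\le\rho_\alpha/\alpha$ there, so $\rho_\beta\le\beta/\alpha<1$. Up to $P$-null sets,
$$\mathcal S_\alpha\subset\{u_\alpha=0\}\subset\mathcal S_\beta\qquad\text{for every }\beta<\alpha.$$
The first two sets therefore agree at every continuity point of the monotone function $\alpha\mapsto P(\mathcal S_\alpha)$. ∎

## VII. Examples

**One variable.** Suppose that $t=R\cos\Theta$, where $\Theta$ is a uniform angle and $R>0$ is independent of it with a continuous law. Choose $r$ with $\Pr(R>r)=\alpha$. Mixtures of arcsine laws are a standard way to solve Rakhmanov's problem [22]. Here they give
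$$u(z)=2\,\mathbb E\Big[\log\big|z/R+\sqrt{z^2/R^2-1}\big|\ \Big|\ R>r\Big],\qquad\rho(t)=\Pr(R>r\mid t),$$
with the branch that makes the logarithm nonnegative.

Indeed, twice the logarithm vanishes on $[-R,R]$, and its Monge–Ampère measure is the arcsine law of that interval. So $\alpha\,\mathrm{MA}(u)=\rho P$. Also $u=0$ for $|t|\le r$ and $\rho=1$ for $|t|>r$, which verifies (4).

The uniform law arises from projecting a uniform point of the sphere, and the Gaussian law from a planar Gaussian vector:

| Input law | Learnable space | Limit of $\mathbb E[1/K(t)]$ on it |
|---|---|---|
| Uniform on $[-1,1]$ | $\lvert t\rvert<\sqrt{1-\alpha^2}$ | $\frac2\pi\arccos\frac{\alpha}{\sqrt{1-t^2}}$ |
| Standard Gaussian | $\lvert t\rvert<\sqrt{2\log(1/\alpha)}$ | $\operatorname{erf}\sqrt{\log(1/\alpha)-t^2/2}$ |

In both cases $u>0$ outside the closed interval.

The first row is the unregularized experiment of [1] at large size. The samples are equally dense on both sides of the boundary, so closeness to the data does not explain learnability. Replacing the empirical correlation matrix by its mean also gives the wrong answer. By the classical Legendre asymptotics, it would predict the finite regret $\log\big(1+2\alpha/(\pi\sqrt{1-t^2})\big)$ throughout $(-1,1)$.

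**Several variables.** For a convex body $\mathcal D\subset\mathbb R^d$, let $w=\sup\{v\in\mathcal L:v\le0\text{ on }\mathcal D\}$. This function is in $\mathcal L$, is nonnegative, and vanishes on $\mathcal D$. Its measure $\mu_{\mathcal D}=\mathrm{MA}(w)$ is the equilibrium probability measure of $\mathcal D$ [17].

**Corollary 1.** *Suppose that $p$ is positive a.e. on $\mathcal D$ and zero outside it. If $\alpha\mu_{\mathcal D}\le P$, then $\rho=\alpha\,d\mu_{\mathcal D}/dP$. Otherwise, the regret grows linearly in $k$ on a set of test inputs of positive probability.*

*Proof.* In the first case $w$ solves (4). For the second, it suffices to show that $u=0$ a.e. on $\mathcal D$ implies $\alpha\mu_{\mathcal D}\le P$.

Every point of $\mathcal D$ is then an endpoint of a segment on which $u=0$ a.e. By Wiener's criterion, a subset of full length is not thin at the endpoint, in the complexified line. So $u=0$ on all of $\mathcal D$, and $u\le w$. By (F4), $\mathrm{MA}(u)\le\mu_{\mathcal D}$ on $\mathcal D$. Both are probability measures on $\mathcal D$, so they are equal, and $\alpha\mu_{\mathcal D}\le P$. ∎

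For the cube, $\mu_{\mathcal D}$ is the product arcsine law, whose density is unbounded. With uniform inputs, a positive fraction of the test inputs therefore has exponentially large prediction variance, however large the fixed ratio $N/M$ is. With product arcsine inputs, the whole cube is learnable for every fixed ratio $N/M>1$.

## VIII. Conclusions

We determined the learnable space of polynomial regression at random inputs when the number of parameters is proportional to the sample size. It is a deterministic set, given by the obstacle problem (4), and it depends only on the input law and on the ratio $M/N$. The constraint $\rho\le1$ has a direct meaning: one sample can carry at most one unit of leverage. The regret diverges where this constraint is active and stays bounded where it is slack.

The theorem concerns typical test inputs and gives no rate of convergence. It also leaves open the regularized learner with $M>N$. A ridge penalty on the monomial coefficients is not translation invariant, so Lemma 1 would need a replacement.
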